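# An exponential quantum memory advantage for community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an unconditional exponential quantum advantage in memory for detecting communities in the stochastic block model, when the edges are read once in uniformly random order. With a fixed number of communities, constant relative bias and average degree $n^{2/3}\log^3 n$, polylogarithmically many qubits suffice, while every classical algorithm needs $n^{1/6-o(1)}$ bits. For hypergraph block models with a fixed interaction function and uniform labels, marginal order determines whether such an advantage exists. Every model of marginal order at least two has an exponential separation over a polynomial range of signal strengths. At marginal order one, quantum and classical one-pass memory are always polynomially related. The algorithm stores a vector as a truncated bosonic coherent state, adds the incoming edges to it, and periodically discards the noise without postselection.

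## 1 Introduction

Community detection is a natural place to look for quantum advantage. Its input is classical, and its standard model, the stochastic block model (SBM), was not designed with quantum computers in mind.

Schmidhuber and Zlokapa [SZ25] gave a quantum algorithm for a hypergraph block model, building on [Has20, SOKB25]. It is quartically faster than the classical Kikuchi method and uses far less space. They conjectured that such speedups are characterized by the *marginal order* of the model [Kun24], the smallest number of labels that says anything about the presence of a hyperedge.

These advantages are measured against known classical algorithms, which can improve [GHOS25]. Proving an advantage in time over all classical algorithms is out of reach. For memory, unconditional lower bounds are possible when the input arrives as a stream. In that setting we prove the following.

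> *In one pass over a randomly ordered stream, a block model admits an exponential quantum memory advantage at some signal strength if and only if its marginal order is at least two.*

The boundary lies one step below the one proposed for running time in [SZ25], so the advantage already holds for ordinary graphs. Our results are as follows.

- **Classical lower bounds.** Detection at polynomially small signal strength needs polynomial memory. For polynomially small relative bias, this remains true with a small polynomial number of passes.
- **A polylogarithmic quantum algorithm.** It covers every marginal order $q\ge2$, even or odd, above an explicit signal threshold. For graphs above that threshold, it also finds members of a given vertex's community. It extends to worst-case graphs: it estimates the second-largest absolute eigenvalue of any regular graph of degree at least $n^{2/3}\log^3n$ from a randomly ordered stream.
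- **No superpolynomial advantage at marginal order one.** Here a quantum lower bound matches a classical degree test up to a polynomial.

**Earlier work.** Exponential quantum space advantages in streaming go back to [LeG06, GKK+08]. Kallaugher, Parekh and Voronova obtained one for Max-DiCut in adversarial order [KPV24], whereas worst-case Max-Cut has none [KP22]. Zhao et al. obtained exponential advantages from random samples by *quantum oracle sketching* [ZZN+26]. Bouland, Ding and Jain proved random-order separations for code intersection and polynomial intersection [BDJ26]; see also [Vor26]. We know of no earlier exponential separation for a block model.

Several ingredients are borrowed. Simulating a Hamiltonian by one small rotation per sample is the idea of [Cam19, ZZN+26]. Encoding vectors in coherent states appears in [AL14], and displacement operations are used for sensing in [KVC26]. Our classical lower bound follows the hypercontractive approach of [GKK+08, KKS15]. Related memory bounds for planted problems appear in [GKR20, GHPS26]. The new step is to combine displacement with repeated spectral filtering, in place of amplitude amplification.

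**Remark (Scope).** Our separations occur where detection takes classical polynomial time given enough memory. They do not settle the running-time conjecture of [SZ25].

## 2 Technical summary

**Definition 1 (Block model).** Fix $p,k\ge2$ and a symmetric function $f:[k]^p\to[-1,1]$ that has mean zero and is not identically zero. Let $0<\epsilon\le\theta\le1/2$ depend on $n$.

1. Under $\mathbb Q$, each $p$-set $e\subseteq[n]$ is a hyperedge independently with probability $\theta$.
2. Under $\mathbb P$, labels $x\in[k]^n$ are drawn uniformly. Each $e$ is then a hyperedge independently with probability $\theta+\epsilon f(x_e)$.

**Definition 2 (Marginal order).** Let $f_j(a_1,\dots,a_j)=\mathbf E[f(a)\mid a_1,\dots,a_j]$ for uniform $a\in[k]^p$. The marginal order $q$ is the least $j$ with $f_j\not\equiv0$.

We write
$$\rho=\frac\epsilon\theta,\qquad \beta=\frac{\epsilon}{\sqrt{\theta(1-\theta)}},\qquad \lambda=\beta^2n^{p-q},$$
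and call $\rho$ the *relative bias* and $\lambda$ the *signal strength*. Note that $\beta^2=\Theta(\theta\rho^2)$. Logarithms are natural, and constants may depend on $p,k,f$.

The $p$-marginal model of [SZ25] has $q=p$ whenever its $f$ is nonzero. The *planted partition model* is the case $p=q=2$ with $f(a,b)=1_{a=b}-1/k$. With constant $\rho$ and average degree $d$, it has $\lambda=\Theta(d/n)$.

**Problem 3 (Streaming community detection).** An algorithm knows the model parameters and receives the hyperedges one at a time in uniformly random order. It must accept with probability $1-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb Q$.

Our upper bounds count all working memory. Our lower bounds count only the memory kept between arrivals, and allow unlimited computation and randomness.

**Theorem 4 (Marginal order characterizes the advantage).**

1. Suppose $q\ge2$ and $n^{-\lfloor q/2\rfloor/3}\log^3n\le\lambda\le n^{-\gamma}$ for a constant $\gamma>0$. Then Problem 3 can be solved in one pass with $\mathrm{polylog}(n)$ qubits. Every one-pass classical algorithm needs $n^{\gamma/q-o(1)}$ bits.
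2. Suppose $q=1$, with any $\theta$ and $\epsilon$. If $S\ge1$ qubits suffice in one pass, then so do $(S\log n)^{O(1)}$ classical bits.

### 2.1 Organization of the paper

Theorem 4 follows from Theorems 5, 8 and 11. Section 3 states the classical lower bounds, Section 4 gives the quantum algorithm, and Section 5 treats marginal order one. The proofs are in Appendices A, B and C respectively.

## 3 Lower bounds against classical streaming algorithms

A classical memory of $S$ bits can hold about $S$ labels, and so can predict about an $(S/n)^q$ fraction of the possible hyperedges. The proof shows that no other use of the memory does better.

**Theorem 5 (Classical lower bounds).** Consider a randomized classical algorithm with $S$ bits of memory, where $\log n\le S\le n$.

(a) If $\lambda S^q\log n=O(1)$, it cannot solve Problem 3 in one pass.

(b) Suppose it makes $b$ passes over the same order, and put $W=bS$. If $W\le n$, $\rho W=O(1)$ and $\lambda W^{q+1}\log n=O(1)$, it cannot solve Problem 3.

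(c) In the planted partition model, suppose $\rho\le\rho_0$ and $\lambda S^2\le n^{-\gamma}$ for constants $\rho_0,\gamma>0$. Fix a vertex $u$. If the algorithm outputs a vertex $v\ne u$ after one pass, then
$$\mathbb P(x_v=x_u)\le \frac{e^{2\rho_0/\gamma}}{k}+o(1).$$

For graphs with $\lambda=\Theta(n^{-1/3}\log^3n)$, part (a) rules out $S=n^{1/6}/\log^2n$. If also $\theta=1/2$, part (b) rules out $bS=n^{1/9}/\log^2n$. When $\rho_0/\gamma$ is small, part (c) says that the algorithm does little better than guessing.

## 4 Quantum algorithm

### 4.1 The bosonic sketch

The algorithm is built on a data structure for a vector of small norm.

**Lemma 6 (Bosonic sketch).** Let $D,L\le\mathrm{poly}(n)$ and $\log n\le\nu\le\mathrm{polylog}(n)$. A vector $z\in\mathbb C^D$ starts at zero and receives $L$ updates, each of one of three kinds:

- a translation $z\mapsto z+\xi$;
- a unitary $z\mapsto Uz$;
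- a deletion, which sets a specified set of coordinates to zero.

There is a quantum machine that processes the updates in order and keeps $O(\nu\log n)$ qubits between them. If $\|z\|^2\le\nu$ throughout, its output is within total variation distance $O(1/n)$ of independent counts $\mathrm{Poisson}(|z_j|^2)$ for the final $z$.

Suppose each $U$, each state $\xi/\|\xi\|$ and each deleted set has an efficiently constructible circuit of polylogarithmic size. Then each update takes polylogarithmically many gates and working qubits.

Deletion in this sketch always succeeds. With a single amplitude-encoded state it would require postselection, and we need polynomially many deletions in succession.

Here is an informal account for a graph with $m$ edges and constant $\rho$. Adding the centered edges into $z$, scaled so that the community signal has norm one, also adds noise of squared norm $n^2/m$. This is too large to store. We therefore use $\kappa\approx n^2/m$ rounds and filter out the noise after each one.

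A filter built from $m/\kappa$ fresh edges loses a fraction of about $n\kappa/m$ of the signal. The signal survives all $\kappa$ filters if $n\kappa^2\ll m$, that is, if $m\gg n^{5/3}$. Amplitude amplification from a random vertex would use $\sqrt n$ filters, and the same accounting would require $m\approx n^2$.

### 4.2 The algorithm

We solve a more general problem. A stream consists of $m$ fixed $D_1\times D_2$ matrices in uniformly random order. Each is nonnegative, has at most two nonzero entries, and has entries summing to one. Let $\bar A$ be their average, and put
$$B=\frac{\mathbf 1\mathbf 1^{\mathsf T}}{D_1D_2},\qquad M=\bar A-B,\qquad h(X)=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}.$$

The algorithm is given $\sigma\le\Delta$ and $m_0\le m$, where $D_1,D_2,m_0\le\mathrm{poly}(n)$. With $\Lambda=m_0\sigma^2$, we assume:

- **(A1)** Every row sum and column sum of $\bar A$ is at most $\Delta$.
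- **(A2)** $\|M\|\le\sigma$ and $\|M\|_F^2=O(\log n/m_0)$.
- **(A3)** $\Lambda\le1$ and $\Lambda=\Omega(\Delta^{1/3}\log^3n)$.

---

**Drive-and-filter method**

**Input:** The stream, constants $0<\delta_1<\delta_2\le1$, and a gain $R>0$.

**Preprocessing:** For a large constant $C_0$, set
$$K=\lceil C_0\log n\rceil,\quad \kappa=\lceil K/\Lambda\rceil,\quad \tau=\Big\lfloor \frac{m_0}{6\kappa K}\Big\rfloor,\quad \eta=\frac1{\tau\sigma},\quad s_0=\frac{\sin^2\delta_1+\sin^2\delta_2}2.$$
Sketch a vector $z\in(\mathbb C^{D_1}\oplus\mathbb C^{D_2})\otimes\mathbb C^{D_2}\otimes(\mathbb C^2)^{\otimes K}$. Its *resting coordinates* are those in $\mathbb C^{D_1}\otimes\mathbb C^{D_2}\otimes|0^K\rangle$, which we identify with $D_1\times D_2$ matrices. Let $\mathsf X_j$ flip the $j$th of the last $K$ bits.

**Quantum algorithm:** Repeat $\kappa$ times.

1. For each of the next $\tau$ items $E$, add $(R\eta/\kappa)(E-B)$ to the resting coordinates.
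2. For $j=1,\dots,K$, apply $\exp(i\eta\,h(E-B)\otimes I\otimes\mathsf X_j)$ for each of the next $\tau$ items $E$.
3. Delete the coordinates whose last $K$ bits have Hamming weight less than $s_0K$.
4. Repeat step 2 on fresh items, with $-\eta$ in place of $\eta$.
5. Delete all non-resting coordinates.

**Output:** The Poisson counts from Lemma 6.

---

We call step 1 the *drive* and steps 2–5 the *filter*.

**Theorem 7 (Singular value test).** Under (A1)–(A3), a one-pass quantum algorithm distinguishes $\|M\|\le\delta_1\sigma$ from $\|M\|\ge\delta_2\sigma$ with error $o(1)$. It uses $\mathrm{polylog}(n)$ qubits and $\mathrm{polylog}(n)$ gates per item, and keeps $O(\log^4n)$ qubits between items.

The next three results use one pass in uniformly random order and have the same resource bounds.

**Theorem 8 (Community detection).** If $q\ge2$ and $\lambda=\Omega(n^{-\lfloor q/2\rfloor/3}\log^3n)$, a quantum algorithm solves Problem 3.

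**Corollary 9 (Worst-case graphs).** Fix $C\ge1$ and $\delta>0$, and let $d\ge n^{2/3}\log^3n$ be given. Consider any simple graph with adjacency matrix $A$, average degree $\bar d\ge d$ and maximum degree at most $Cd$. With probability $1-o(1)$, a quantum algorithm estimates $\|A/\bar d-\mathbf 1\mathbf 1^{\mathsf T}/n\|$ to within $\delta$.

For a regular graph, this quantity is the normalized second-largest absolute eigenvalue.

**Theorem 10 (Finding members of a community).** In the planted partition model, suppose $\lambda=\Omega(n^{-1/3}\log^3n)$, and fix a vertex $u$ in advance. With probability $1-o(1)$, a quantum algorithm outputs $(1+o(1))(\log n)/k$ other vertices, all but an $o(1)$ fraction of which have the same label as $u$.

## 5 Marginal order one

When $q=1$, a vertex's label affects its expected degree. Counting degrees is then optimal up to a polynomial, even against quantum memory.

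**Theorem 11.** For any $q\ge1$, a one-pass quantum algorithm for Problem 3 needs
$$S=\Omega\Big(\frac1{\beta^2n^{p-1}\log n}\Big)$$
qubits. If $q=1$ and $S\ge1$ qubits suffice in one pass, then $(S\log n)^{O(1)}$ classical bits suffice in one pass.

## 6 Conclusion

Streaming community detection has an unconditional exponential quantum memory advantage, and marginal order identifies the block models in which it occurs. Three questions remain open.

- *The optimal degree.* We do not know whether the exponent $2/3$ can be lowered. Theorem 11 excludes polylogarithmic quantum memory only at much smaller signal strengths.
- *Several passes at constant bias.* Theorem 5(b) needs small $\rho$. We expect this restriction to be unnecessary.
- *Labeling specified vertices.* Theorem 10 finds random members of a community. It does not decide whether two specified vertices share a label.

## A Classical lower bounds

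### A.1 Technical preliminaries

We prove the lower bounds in a stronger model. All $N=\binom np$ sets arrive in a uniformly random order $e_1,\dots,e_N$, each with its hyperedge indicator $Y_{e_t}$. The algorithm may consult $e_1,\dots,e_t$ for free. Skipping the sets with $Y_e=0$ recovers the original stream.

**Lemma 12.** Let $\pi$ be a distribution on $[k]^n$ with density at most $e^s$ relative to the uniform distribution, where $2\le s=O(n)$. Then $\mu_e=\mathbf E_\pi f(x_e)$ satisfies
$$\sum_e\mu_e^2=O(s^qn^{p-q}).$$

*Proof.* Put $g(x)=\sum_e\mu_ef(x_e)$. By the definition of marginal order, the orthogonal (Efron–Stein) decomposition of $f$ has the form
$$f(x_e)=\sum_{A\subseteq e,\ |A|\ge q}f^A(x_A).$$
By symmetry, $f^A$ does not depend on $e$. The degree-$j$ part of $g$ is therefore
$$g_j=\sum_{|A|=j}\Big(\sum_{e\supseteq A}\mu_e\Big)f^A.$$
Orthogonality and Cauchy–Schwarz give $\|g_j\|_2^2=O(n^{p-j}\|\mu\|^2)$.

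Hypercontractivity on $[k]^n$ gives $\|g_j\|_s\le(ks)^{j/2}\|g_j\|_2$ [OD14, Chapter 10]. The density of $\pi$ has $L^{s/(s-1)}$ norm at most $e$. By Hölder's inequality,
$$\|\mu\|^2=\mathbf E_\pi g\le e\|g\|_s=O\Big(\|\mu\|\sum_{j=q}^ps^{j/2}n^{(p-j)/2}\Big).$$
Since $s=O(n)$, the term $j=q$ dominates up to a constant. ∎

**Lemma 13.** Let $\mathbb P'$ be $\mathbb P$ conditioned on an event about $x$ of probability at least $1/k$. Consider a deterministic one-pass algorithm with $W$ bits, where $\log n\le W\le n$. For every $\alpha\ge2$ and every event $\mathcal E$ determined by its final memory,
$$\mathbb P'(\mathcal E)\le e^{J}\,\mathbb Q(\mathcal E)^{1-1/\alpha}+e^{-3W},\qquad J=O(\alpha e^{\alpha\rho}\lambda W^q\log n).$$

*Proof.* We first remove rare memory states. Given $e_1,\dots,e_t$, kill the run under $\mathbb P'$ after step $t$ if the probability of being alive and in its current state is less than $e^{-4W}/N$. The total probability killed is at most $2^We^{-4W}\le e^{-3W}$.

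Given the order so far, let $P_t(w)$ be the probability of being alive in state $w$. Let $Q_t(w)$ be the probability of state $w$ under $\mathbb Q$. Define
$$\Phi_t=\mathbf E_{e_1,\dots,e_t}\sum_wP_t(w)^\alpha Q_t(w)^{1-\alpha},\qquad\Phi_0=1.$$

Condition on $e_1,\dots,e_{t-1}$ and on being alive in state $w$ after step $t-1$. The law of $x$ then has density at most $kNe^{4W}=e^{O(W)}$. Lemma 12 gives $\beta^2\sum_e\mu_e^2=O(\lambda W^q)$ for this law.

If the next set is $e$, its indicator has mean $\theta+\epsilon\mu_e$. Its likelihood ratio against $\mathrm{Bern}(\theta)$ is $1+u$, where
$$|u|\le\rho,\qquad \mathbf E_{\mathbb Q}u=0,\qquad \mathbf E_{\mathbb Q}u^2=\beta^2\mu_e^2.$$
Taylor's theorem gives $\mathbf E_{\mathbb Q}(1+u)^\alpha\le1+\alpha^2e^{\alpha\rho}\beta^2\mu_e^2$.

The function $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is convex, homogeneous of degree one, and increasing in $a$. So neither the memory update nor killing increases the sum. The set $e_t$ is uniform among the $N-t+1$ unused sets, and hence
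$$\Phi_t\le\Phi_{t-1}\Big(1+\frac{O(\alpha^2e^{\alpha\rho}\lambda W^q)}{N-t+1}\Big).$$
Thus $\Phi_N\le e^{\alpha J}$. By Hölder's inequality, the surviving part of $\mathcal E$ has probability at most $\Phi_N^{1/\alpha}\mathbb Q(\mathcal E)^{1-1/\alpha}$. ∎

### A.2 Proof of Theorem 5

Fix the algorithm's random bits. The bounds below are concave in the null probabilities, so they remain valid after averaging over these bits.

(a) Take $W=S$ and $\alpha=2$. Then $\mathbb P(\text{accept})\le O(\sqrt{\mathbb Q(\text{accept})})+o(1)$, which rules out detection.

(b) Let $\mathbf w=(w_1,\dots,w_b)$ list the memory states at the ends of the passes, and let $w_0$ be the initial state. For fixed $\mathbf w$, a one-pass algorithm with $W$ bits can check whether $\mathbf w$ occurs. It runs all passes simultaneously, starts pass $i$ in $w_{i-1}$, and checks that this pass ends in $w_i$.

Apply Lemma 13 with $\alpha=W$, for which $J=O(1)$. Sum over the at most $2^W$ accepting lists. By concavity,
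$$\mathbb P(\text{accept})\le e^J2^{W/\alpha}\,\mathbb Q(\text{accept})^{1-1/\alpha}+o(1)\le O\big(\sqrt{\mathbb Q(\text{accept})}\big)+o(1).$$

(c) Take $W=S$ and $\alpha=\gamma\log n/(2\rho_0)$. Then $e^{\alpha\rho}\le n^{\gamma/2}$, so $J=o(1)$. For each $v\ne u$, apply Lemma 13 to the event that the output is $v$, conditioning on $x_v=x_u$. The success probability is at most
$$\frac1k\sum_{v\neq u}\Big(e^J\,\mathbb Q(\text{output }v)^{1-1/\alpha}+n^{-3}\Big)\le\frac{e^Jn^{1/\alpha}}k+o(1).$$
Finally, $n^{1/\alpha}=e^{2\rho_0/\gamma}$. ∎

## B Correctness and efficiency of the quantum algorithm

### B.1 Proof of Lemma 6

Represent $z$ by the coherent state on $D$ bosonic modes
$$|z\rangle=\bigotimes_{j=1}^D\Big(e^{-|z_j|^2/2}\sum_{a\ge0}\frac{z_j^a}{\sqrt{a!}}\,|a\rangle\Big).$$
Each update is a channel that does not depend on $z$.

- The displacement by $\xi$ maps $|z\rangle$ to $|z+\xi\rangle$, up to a global phase.
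- Applying $U$ to every particle maps $|z\rangle$ to $|Uz\rangle$.
- Since $|z\rangle$ is a product over modes, discarding some modes and replacing them by the vacuum performs a deletion exactly.

Measuring the occupation numbers gives the required Poisson counts.

After each update, test whether there are at most $\ell=\lceil C\nu\rceil$ particles, and reset to the vacuum if not. For $\|z\|^2\le\nu$ and large $C$, the Poisson tail bound shows that this test fails on $|z\rangle$ with probability at most $2^{-\ell}$. By the gentle measurement lemma, it changes that state by $O(2^{-\ell/2})$ in trace distance.

Channels contract trace distance, so the total error is $O(L2^{-\ell/2})=O(1/n)$. A basis state with at most $\ell$ particles is a sorted list of mode indices, which takes $O(\ell\log D)$ qubits.

For efficiency, write $\mathbf a$ for a nonempty list, viewed as a multiset with multiplicities $a_j$. The isometry
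$$|\mathbf a\rangle\mapsto\sum_j\sqrt{a_j/|\mathbf a|}\;|j\rangle|\mathbf a-j\rangle$$
is efficient: prepare the first register, then reversibly remove $j$ from the list. Iterating it converts the list into a symmetric state of at most $\ell$ particle registers. To apply $U$, apply it to each occupied register and convert back.

For a translation, use such a unitary to rotate $\xi$ onto one mode. Given the number of particles in the other modes, the truncated displacement is an explicit contraction of dimension at most $\ell+1$ on that mode's count. Implement a unitary dilation of it, reset on failure, and rotate back.

For a deletion, reversibly split the list into its kept and deleted parts, and discard the latter. To inverse-polynomial precision, each of these operations takes $\mathrm{polylog}(n)$ gates. ∎

Every translation and rotation in our algorithm involves only a constant number of basis vectors and uniform vectors, apart from spectator registers. So the efficiency condition of the lemma holds.

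### B.2 Analysis of the filter

Put $\omega=\Delta/\Lambda^3$, and let $L=\kappa(2K+1)\tau$ be the number of items used. Then
$$\omega=O(\log^{-9}n),\quad\kappa=\Theta(K/\Lambda),\quad\tau\sigma^2=\Theta(\Lambda^2/K^2),\quad\tau\Delta=\Omega(\log^7n),\quad L\le m_0/2.\tag{1}$$
For the fourth estimate, use $\tau\Delta\ge\tau\sigma^2/\Delta=\Omega(1/(K^2\omega))$. This holds before rounding $\tau$, and (A3) implies $\Delta\le1$, so the rounding is harmless.

**Lemma 14.** Let $E_1,E_2,\dots$ be the stream. With probability $1-o(1)$, every interval $\mathcal I\subseteq[L]$ satisfies
$$\Big\|\sum_{t\in\mathcal I}(E_t-\bar A)\Big\|=O\big(\sqrt{|\mathcal I|\Delta\log n}+\log n\big),\qquad\Big\|\sum_{t\in\mathcal I}(E_t-\bar A)\Big\|_F=O\big(\sqrt{|\mathcal I|\log n}\big).$$

*Proof.* Each item has Frobenius norm at most one. By Cauchy–Schwarz, $EE^{\mathsf T}\preceq\mathrm{diag}(E\mathbf 1)$, and likewise for $E^{\mathsf T}E$. So (A1) gives $\|\mathbf E\,h(E)^2\|\le\Delta$ for a uniform item.

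For sampling with replacement, the first bound is matrix Bernstein [Tro12] and the second follows from the bounded-differences inequality. Both proofs bound the expectation of a convex function of the sum. Sampling without replacement does not increase such expectations [GN10]. A union bound over the intervals completes the proof. ∎

Define the *ideal run* by replacing $E-B$ with $M$ in steps 2 and 4, while keeping the same translations. Denote its vector by $z^*$.

On an eigenvector of $h(M)/\sigma$ with eigenvalue $\mu$, the ideal step 2 puts each of the $K$ bits in the state $\cos\mu\,|0\rangle+i\sin\mu\,|1\rangle$. After steps 3 and 4, the amplitude on $|0^K\rangle$ is
$$\varphi(\mu)=\Pr[\mathrm{Bin}(K,\sin^2\mu)\ge s_0K].$$
This function is even. The ideal filter therefore multiplies a resting matrix on the left by
$$T=\varphi\big(\sqrt{MM^{\mathsf T}}/\sigma\big).$$
For any desired constant $C_1$, Hoeffding's inequality with large $C_0$ gives
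$$\varphi\le n^{-C_1}\ \text{ on }[0,\delta_1],\qquad\varphi\ge1-n^{-C_1}\ \text{ on }[\delta_2,1].\tag{2}$$

**Lemma 15 (Stability).** Allow the middle tensor factor to have any dimension. Allow the drive to use any translations of the resting coordinates that are determined by the items seen so far. Suppose $\max_t\|z_t^*\|\le Z$ with probability $1-o(1)$, for a deterministic $Z$. Then, with probability $1-o(1)$,
$$\max_t\|z_t-z_t^*\|\le Z\log^{-3/4}n.$$

*Proof.* Put $y=z-z^*$. Stop at the first time that $\|z^*\|>Z$, or $\|y\|>Z\log^{-3/4}n$, or the prefix read so far violates Lemma 14.

At least $m/2$ items always remain. Before stopping, the conditional mean of the next item is therefore within $O(\sqrt{\Delta\log n/m_0})$ of $\bar A$ in operator norm. Also $\|B\|^2=1/(D_1D_2)\le\Delta$, so the conditional mean of $h(E-B)^2$ has norm at most $6\Delta$.

Let $U$ be the next filter unitary and $\bar U$ its ideal counterpart. In the next two displays, expectations are conditional on the past. For Hermitian $H$, the real and imaginary parts of $e^{iH}-I-iH$ lie between $-H^2/2$ and $H^2/2$. Using $\sigma^2\le\Delta$, we get $\|\mathbf EU-\bar U\|\le\zeta$, where
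$$\zeta=O\big(\eta\sqrt{\Delta\log n/m_0}+\eta^2\Delta\big).$$

The new error is $y'=Uy+(U-\bar U)z^*$. Put $V=I-(\mathbf EU)^\dagger\bar U$, so that $\|V\|\le\zeta$. Unitarity gives
$$\mathbf E\|y'\|^2=\|y\|^2+2\,\mathrm{Re}\langle y,Vz^*\rangle+2\,\mathrm{Re}\langle z^*,Vz^*\rangle\le\|y\|^2+4\zeta Z^2.$$

Translations leave $y$ unchanged, and deletions do not increase its norm. So the stopped error has second moment at most $4L\zeta Z^2$. By (1),
$$L\zeta=O\big(K^2\sqrt{\omega\log n}+K^4\omega\big)=O(\log^{-2}n).$$
By Markov's inequality, the second stopping condition occurs with probability $O(\log^{-1/2}n)$. The other two occur with probability $o(1)$. ∎

### B.3 Analysis of the drive

Define
$$G=\frac1\kappa\sum_{i=1}^\kappa\frac{T^iM}{\sigma},\qquad\Gamma=\max(1,\|G\|_F).$$

**Lemma 16.** Suppose $R\Gamma\le\sqrt{\log n}$. With probability $1-o(1)$, the vector satisfies $\|z\|=O(\log n)$ throughout, and its final value satisfies $\|z-RG\|_F=o(\sqrt{\log n})$.

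*Proof.* Work on the event of Lemma 14. The $j$th drive adds
$$\xi_j=\frac R\kappa\cdot\frac M\sigma+\frac{R\eta}\kappa\,\Xi_j,$$
where $\Xi_j$ is the sum of $E-\bar A$ over its items. By Lemma 14 and (1), $\|\Xi_j\|=O(\sqrt{\tau\Delta\log n})$.

After round $j$, the ideal vector is $\sum_{i=1}^jT^i\xi_{j+1-i}$. The terms involving $M$ sum to a matrix of Frobenius norm at most $R\|G\|_F$. For $j=\kappa$, they sum to $RG$.

To bound the other terms, let $\mu_l$ be the eigenvalues of $\sqrt{MM^{\mathsf T}}/\sigma$ and put $\psi=\kappa^{-1}\sum_{i=1}^\kappa\varphi^i$. Then $\|G\|_F^2=\sum_l\mu_l^2\psi(\mu_l)^2$. Splitting at $\delta_1$ and using (2),
$$\sum_l\psi(\mu_l)^2\le\delta_1^{-2}\|G\|_F^2+D_1n^{-2C_1}=O(\Gamma^2).$$
Since $\sum_i\varphi^{2i}\le\kappa^2\psi^2$, Cauchy–Schwarz gives
$$\sum_{i=1}^\kappa\|T^i\|_F\le\Big(\kappa\sum_{i,l}\varphi(\mu_l)^{2i}\Big)^{1/2}=O(\kappa^{3/2}\Gamma).$$
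Now use $\|T^i\Xi_j\|_F\le\|T^i\|_F\|\Xi_j\|$. The accumulated noise has norm at most
$$O\Big(R\Gamma\sqrt{\frac{\kappa\Delta\log n}{\tau\sigma^2}}\Big)=O\big(R\Gamma\sqrt{K^3\omega\log n}\big)=o(R\Gamma).$$

It remains to bound the vector within a round. By (A2), Lemma 14 and (1), any initial part of a drive adds norm at most
$$\frac{R\|M\|_F}{\kappa\sigma}+O\Big(R\sqrt{\frac{\log n}{\kappa^2\tau\sigma^2}}\Big)=O(R\sqrt{\log n}).$$
The filter never increases the norm. So Lemma 15 applies with $Z=O(\log n)$, and gives a further error of $O(\log^{1/4}n)$. ∎

### B.4 Putting everything together

*Proof of Theorem 7.* Run the algorithm in parallel on the same stream with gains $R=2^{-i}\sqrt{\log n}$, for $0\le i\le\lceil\log_2D_1\rceil$. Each run uses Lemma 6 with $\nu=O(\log^2n)$. Accept if some run has total count at least $(\delta_2^2/8)\log n$. Together the runs keep $O(\log^4n)$ qubits.

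Suppose $\|M\|\le\delta_1\sigma$. Then (2) gives $\|G\|_F=o(1)$. By Lemma 16, the run with the largest gain respects the cutoff and ends with $\|z\|^2=o(\log n)$. The vector is linear in $R$, so the same holds for every run on the same event. Poisson tail bounds show that no run accepts, except with probability $o(1)$.

Suppose $\|M\|\ge\delta_2\sigma$. Then (2) gives $\delta_2/2\le\|G\|_F\le\sqrt{D_1}$. Take the largest gain with $R\Gamma\le\sqrt{\log n}$. It satisfies $R\|G\|_F\ge(\delta_2/2)\sqrt{\log n}$. By Lemma 16, this run ends with $\|z\|^2\ge(\delta_2^2/4-o(1))\log n$, so it accepts with probability $1-o(1)$. Runs with larger gain may exceed their cutoff, but this cannot prevent acceptance. ∎

*Proof of Theorem 8.* Fix disjoint vertex sets $V_1,\dots,V_p$ of size $n'=\lfloor(n-1)/p\rfloor$, and keep only the hyperedges with one vertex in each. Put
$$r=\lfloor q/2\rfloor,\qquad D_1=(n')^r,\qquad D_2=(n')^{q-r}\ge D_1.$$
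Map a hyperedge to the matrix with a single 1. Its row is given by the vertices in $V_1,\dots,V_r$, and its column by the vertices in $V_{r+1},\dots,V_q$. Let $A$ be the sum of these $m$ matrices. Set
$$\bar m=\theta(n')^p,\qquad\sigma=\frac{2\rho}{\sqrt{D_1D_2}},\qquad\Delta=\frac4{D_1},\qquad m_0=\lfloor\min(\bar m/2,\sigma^{-2})\rfloor.$$
Then $\sigma\le\Delta$ and $\bar m\sigma^2=\Theta(\lambda)$. Hence $\Lambda=\Theta(\min(\lambda,1))$, and (A3) holds. Also $\bar m/D_1=\Omega(\lambda D_1)\gg\log n$.

Write $A=\bar m(B+\rho F)+\Xi$, where $\mathbf E[\Xi\mid x]=0$. Under $\mathbb Q$ we have $F=0$. Under $\mathbb P$, the number $D_1D_2F_{IJ}$ is the average of $f(x_e)$ over the $p$-sets that map to $(I,J)$.

With probability $1-o(1)$, every label has frequency $1/k+o(1)$ in every part. In that case, under $\mathbb P$,
$$\mathbf 1^{\mathsf T}F\mathbf 1=o(1),\qquad\sqrt{D_1D_2}\,\|F\|=s_f+o(1),\qquad\sqrt{D_1D_2}\,\|F\|_F\le1.$$
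Here $s_f\in(0,1]$ is the operator norm of $f_q$, viewed as a kernel between $L^2([k]^{q-r})$ and $L^2([k]^r)$ with uniform probability measures.

Under either hypothesis, the following also hold with probability $1-o(1)$.

- By Chernoff bounds, $m=(1+o(1))\bar m$, and all row and column sums of $A$ are at most $3\bar m/D_1$. This gives $m_0\le m$ and (A1).
- By matrix Bernstein, $\|\Xi\|=O(\sqrt{\bar m\log n/D_1})$. This is $o(\bar m\sigma)$, since $\lambda D_1\gg\log n$.
- By Markov's inequality and $\mathbf E\|\Xi\|_F^2\le2\bar m$, we have $\|\Xi\|_F^2\le\bar m\log n$.

For a matrix $X$, put $X^\circ=X-(\mathbf 1^{\mathsf T}X\mathbf 1)B$. Then $\|X^\circ\|\le2\|X\|$ and $\|X^\circ\|_F\le\|X\|_F$. Since $mM=\bar m\rho F^\circ+\Xi^\circ$, we obtain
$$\|M-\rho F\|=o(\sigma),\qquad\|M\|_F^2=O(\sigma^2+\log n/\bar m)=O(\log n/m_0).\tag{3}$$
So (A2) holds. Moreover, $\|M\|/\sigma$ tends to $s_f/2$ under $\mathbb P$ and to $0$ under $\mathbb Q$. Condition on the hypergraph and apply Theorem 7 with $\delta_1=s_f/8$ and $\delta_2=s_f/4$. ∎

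*Proof of Corollary 9.* Map the edge $\{i,j\}$ to $(|i\rangle\langle j|+|j\rangle\langle i|)/2$. The quantity to be estimated is then $n\|M\|$. Take $\sigma=\Delta=(C+1)/n$ and $m_0=\lfloor\min(nd/2,\sigma^{-2})\rfloor$.

The degree bound gives (A1) and $\|M\|\le\sigma$. We also have $\|M\|_F^2\le1/(2m)$ and $\Lambda=\Theta(d/n)$, so (A2) and (A3) hold. Run Theorem 7 in parallel on a constant-size grid of thresholds. ∎

### B.5 Proof of Theorem 10

Use the matrix stream and parameters from the proof of Theorem 8, with $u\notin V_1\cup V_2$. Here $s_f=1/k$, $\lambda=\beta^2$ and $m_0=\lfloor\bar m/2\rfloor$.

**The filter.** Let $P_0$ project onto the vectors on $V_1$ that are constant on each community and sum to zero. By (3) and the balance of the labels,
$$\|MM^{\mathsf T}/\sigma^2-P_0/(2k)^2\|=o(1).$$
So the projector $P$ onto the top $k-1$ left singular vectors of $M$ satisfies $\|P-P_0\|=o(1)$. By (2), $\|T^i-P\|\le\kappa n^{-C_1}$ for $1\le i\le\kappa$, which is negligible.

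**The drive.** Drop the middle tensor factor, so that a resting vector lies in $\mathbb C^{V_1}$. In step 1, let the $\tau$ matrix items pass without acting. Whenever an edge $\{u,v\}$ with $v\in V_1$ arrives during this step, add $c(|v\rangle-\mathbf 1/n')$, where
$$R=\sqrt{\log n},\qquad c=\frac{R\bar m}{\kappa\tau\epsilon\sqrt{n'}}=\Theta\Big(\frac{RK}{\epsilon\sqrt n}\Big).$$
Let $\xi_j$ be the total added in round $j$.

Generate the order by giving the edges independent uniform arrival times in $[0,1]$. Condition on $x$, the edges between $V_1$ and $V_2$, and their sorted arrival times. The $j$th drive occupies a time window whose length $t_j$ is a sum of $\tau$ consecutive spacings. Since $\tau\gg\log n$, with probability $1-o(1)$ all windows satisfy
$$t_j=(1+o(1))\tau/\bar m=\Theta(1/(\kappa K)).$$

Put $g_v=1_{x_v=x_u}-1/k$. Independently for each $v\in V_1$, the edge $\{u,v\}$ appears in window $j$ with probability $(\theta+\epsilon g_v)t_j$. By Chernoff bounds, every window contains $O(\theta n/(\kappa K))$ such edges with probability $1-o(1)$. Centering does not increase norms. So every initial part of a drive has squared norm
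$$O\Big(\frac{c^2\theta n}{\kappa K}\Big)=O\Big(\frac{R^2K}{\lambda\kappa}\Big)=O(R^2).$$

**The accumulated vector.** Up to negligible error, the ideal vector after round $j$ is $P(\xi_1+\dots+\xi_j)$. Its mean is $c\epsilon(t_1+\dots+t_j)Pg^\circ$, where $g^\circ$ is $g$ minus its average. By independence over $v$, its total variance is
$$O\big(c^2\theta\,(t_1+\dots+t_\kappa)\operatorname{tr}P\big)=O\Big(\frac{R^2K}{\lambda n}\Big).$$
The sum of these variances over all $j\le\kappa$ is $O(R^2K^2/(\lambda^2n))=O(R^2n^{-1/3})$. By Chebyshev's inequality, all $\kappa$ vectors are within $o(R)$ of their means with probability $1-o(1)$.

We have $P_0g^\circ=g^\circ$ and $\|g-g^\circ\|=o(\sqrt n)$. So the ideal run has norm $O(R)$ throughout, and ends within $o(R)$ of $Rg/\sqrt{n'}$.

Now condition also on the edges at $u$ and their arrival times. This fixes the translations and leaves the relative order of the matrix items uniform. By Lemma 15, the actual run also has norm $O(R)$ throughout and ends within $o(R)$ of $Rg/\sqrt{n'}$.

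**The output.** Add $R\mathbf 1/(k\sqrt{n'})$. The vector is now within $o(R)$ of $R\,1_{x_v=x_u}/\sqrt{n'}$. The squared amplitudes of these two vectors therefore differ by $o(\log n)$ in $\ell_1$ norm.

Output the occupied modes. Up to the error in Lemma 6, vertex $v$ is output independently with probability $1-e^{-|z_v|^2}$. Hence the output contains $(1+o(1))(\log n)/k$ vertices with label $x_u$ and $o(\log n)$ others, with probability $1-o(1)$. ∎

## C Proof of Theorem 11

### C.1 The quantum lower bound

For a state $\varrho$, define the Hilbert-space norm
$$\|X\|_\varrho^2=\int_0^\infty\operatorname{tr}\big[X(\varrho+s)^{-1}X(\varrho+s)^{-1}\big]\,ds$$
on Hermitian operators supported on the support of $\varrho$. We use [GR21, Lemma 2.2]: if $\varrho'$ is a state with $\varrho'\preceq C\varrho$, then
$$c_C\|\varrho'-\varrho\|_\varrho^2\le D(\varrho'\|\varrho)\le\|\varrho'-\varrho\|_\varrho^2,\tag{4}$$
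where $c_C>0$ depends only on $C$.

Work in the model of Appendix A.1, with any random bits fixed. Let $\mathcal D_t$ be the relative entropy between the memory states under $\mathbb P$ and $\mathbb Q$ after step $t$, given the order so far, and averaged over that order.

Fix $e_1,\dots,e_{t-1}$ and the next set $e$. Let $\varrho$ be the current memory state under $\mathbb P$, and let $\varrho^a$ be this state conditioned on $x_e=a$. Put
$$X=\mathbf E_a\,f(a)(\varrho^a-\varrho).$$
The bit $Y_e$ is $\mathrm{Bern}(\theta)$ under both hypotheses. Under $\mathbb P$, the memory states given $Y_e=1$ and $Y_e=0$ are
$$\varrho_1=\varrho+\frac\epsilon\theta X,\qquad\varrho_0=\varrho-\frac\epsilon{1-\theta}X.$$

These average to $\varrho$. So adjoining $Y_e$ to the memory increases the relative entropy by exactly $\theta D(\varrho_1\|\varrho)+(1-\theta)D(\varrho_0\|\varrho)$. By (4), convexity and $\varrho^a\preceq k^p\varrho$, this increase is at most
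$$\beta^2\|X\|_\varrho^2\le\beta^2\,\mathbf E_a\|\varrho^a-\varrho\|_\varrho^2=O\big(\beta^2\,\mathbf E_aD(\varrho^a\|\varrho)\big)=O\big(\beta^2I(\text{memory};x_e)\big).$$
The algorithm's update cannot increase the relative entropy further.

Disjoint sets have independent labels. By Holevo's bound, the mutual informations for any $\lfloor n/p\rfloor$ disjoint sets therefore sum to $O(S)$. Averaging over such families gives $\sum_eI(\text{memory};x_e)=O(NS/n)$. Hence
$$\mathcal D_N=\sum_{t=1}^NO\Big(\frac{\beta^2NS}{n(N-t+1)}\Big)=O(\beta^2n^{p-1}S\log n).$$
By Pinsker's inequality, detection requires $\mathcal D_N=\Omega(1)$. This proves the lower bound.

### C.2 The classical algorithm

Let $q=1$ and suppose that $S$ qubits suffice. The lower bound gives $1/\lambda=O(S\log n)$.

If $\lambda<n^{-1/3}$, then $n=O((S\log n)^3)$. Store the whole hypergraph and run the likelihood ratio test in polynomial space. This test succeeds whenever any test does.

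Otherwise, choose $s=\lceil(1+\lambda^{-2})\log n\rceil=o(n)$ test vertices, and two disjoint sets $H_1,H_2$ of $\lfloor n/3\rfloor$ other vertices. Put $N'=\binom{\lfloor n/3\rfloor}{p-1}$. For each test vertex $v$ and each $j\in\{1,2\}$, count the hyperedges made of $v$ and $p-1$ vertices of $H_j$. Subtract $\theta N'$ and divide by $\sqrt{\theta N'}$ to obtain $Z_{v,j}$.

Given $x$, these variables are independent and have variance at most 2. Their means are zero under $\mathbb Q$. Under $\mathbb P$, with probability $1-o(1)$ over $x$, their means are $\rho\sqrt{\theta N'}\,(f_1(x_v)+o(1))$, where $\rho^2\theta N'=\Theta(\lambda)$.

Consider the statistic $\sum_vZ_{v,1}Z_{v,2}$. Under $\mathbb Q$ it has mean zero and variance $O(s)$. Under $\mathbb P$, since $f_1\not\equiv0$, for typical $x$ it has conditional mean $\Theta(s\lambda)$ and conditional variance $O(s(1+\lambda))$.

Because $s\lambda^2\gg1+\lambda$, Chebyshev's inequality gives a test with error $o(1)$. The counters take $O(s\log n)=(S\log n)^{O(1)}$ bits. ∎
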